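# How far, and how fast, can a Newton method for set-valued maps converge uniformly under a Hölder condition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $y\in f(x)+F(x)$, where $\nabla f$ is Hölder continuous with exponent $d<1$, $F$ has closed graph, and the inverse of the linearization at the starting point is Aubin continuous on explicit balls. Vertgeim's ball is the largest ball of parameters $y$ on which these data guarantee a solution. When the range space is a space $C(Q)$, for instance $\mathbb R^m$ with the maximum norm, we show that a truncated Newton method converges uniformly on this whole closed ball. Its error after $k$ evaluations of $f$ and $\nabla f$ is $O(k^{-(1+d)/(1-d)})$, and it has order $1+d$ on every smaller ball. No method, even a randomized one, has a better dimension-independent rate. In arbitrary Banach spaces we obtain the same number of evaluations up to a $\log\log$ factor, provided the inverse has a Lipschitz selection with the same constant. We also find the exact radius on which Newton's method with shortest steps converges for all set-valued problems of this class. It is strictly smaller than Vertgeim's.

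*Key words and phrases.* Set-valued maps, Aubin continuity, Newton's method, Vertgeim condition, uniform convergence, optimal methods.

*2020 Mathematics Subject Classification.* Primary 65J15. Secondary 49J53, 65Y20.

## 1. Introduction

In [P], Pietrus studied the perturbed generalized equation

$$\text{find } x\in X \text{ such that } y\in f(x)+F(x). \tag{1}$$

Here $X$ and $Y$ are real Banach spaces, $f$ is differentiable, $F$ is set-valued, and a solution $x^*$ is known for $y=0$. The usual choices of $F$ are:

- $F=0$, for equations;
- a constant cone, for inequalities;
- a normal cone map, for variational inequalities.

Newton's method for (1) is

$$y\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}). \tag{2}$$

Suppose that, for some $d\in(0,1]$,

$$\|\nabla f(x)-\nabla f(x')\|\le K\|x-x'\|^d. \tag{3}$$

Under Aubin continuity, the theorem of [P] gives Newton sequences of order $1+d$, uniformly for $y$ in a small ball. The case $d=1$ is due to Dontchev [D]. We ask how large this ball can be, and how fast (1) can be solved on it.

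Put

$$S=\big(f(x^*)+\nabla f(x^*)(\cdot-x^*)+F(\cdot)\big)^{-1},\qquad R=(MK)^{-1/d},$$

where $M$ is an Aubin constant of $S$. For equations, Vertgeim [V] obtained a solution by the modified Newton method, in which the derivative is frozen at $x^*$, when

$$\|y\|\le \frac d{1+d}\,\frac RM. \tag{4}$$

We call (4) *Vertgeim's ball*. The function $f(x)=x-\max(x,0)^{1+d}/(1+d)$ shows that it cannot be enlarged.

For $d=1$, (4) is Kantorovich's condition, and Newton's method converges on the whole ball with error at most $2^{-k}R$ [KA]. See [CDPRV] for Kantorovich theorems for set-valued maps.

For $d<1$, convergence of Newton's method is known only on smaller balls. The gap is called the *terra incognita* of the method. It has been narrowed in [AELZ], [DZ] and [CD], and refinements using further information on $f$ appear in [AEHM]. On the boundary of (4), the majorant of the modified method gives only an error of order $1/k$. Recent work under Hölder conditions, such as [LW], concerns local rates.

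We obtain four results.

1. If $Y=C(Q)$, a truncation in the solution of (2) gives uniform convergence on all of (4) under Aubin continuity. For $d=1$ the method is Newton's and the error bound is Kantorovich's.
2. For $d<1$, its number of evaluations is optimal up to a constant factor, among bounds independent of the dimension. The lower bound already holds for equations. Thus no method can recover Kantorovich's geometric rate.
3. In arbitrary Banach spaces the same count holds up to a $\log\log$ factor, if $S$ has an $M$-Lipschitz selection.
4. For Newton's method with shortest steps, we determine the exact radius of convergence over the set-valued class. For every $d<1$, Newton's method can also cycle on a scalar equation with $y$ in the interior of (4).

We count evaluations of $(f,\nabla f)$, and not the work spent on linearized inclusions. We do not determine the exact Newton radius for the narrower class of equations with invertible derivative. Nor do we determine the optimal rate for general $Y$ under Aubin continuity alone.

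We write $B_r(x)$ for the closed ball. The space $C(Q)$ consists of the real continuous functions on a compact space $Q$, with the supremum norm. This includes $\mathbb R^m$ with the maximum norm, $\ell^\infty$ and $L^\infty$. Throughout the paper we assume:

**(H)** $F$ has closed graph, $0\in f(x^*)+F(x^*)$, and $f$ is Fréchet differentiable near $B_R(x^*)$ and satisfies (3) on $B_R(x^*)$.

We use two regularity conditions.

**(A)** (Aubin continuity.) For all $w,w'\in B_{R/M}(0)$ and $x\in S(w)\cap B_R(x^*)$, there is $x'\in S(w')$ with $\|x-x'\|\le M\|w-w'\|$.

**(B)** On $B_{R/M}(0)$, the map $S$ has an $M$-Lipschitz selection $S_0$ with $S_0(0)=x^*$.

If $F=0$ and $\nabla f(x^*)$ is invertible, both hold with $M=\|\nabla f(x^*)^{-1}\|$.

Our inner iteration modifies that of Graves [G] and of Dontchev and Hager [DH]. The truncation lemma is an elementary form of the ball intersection property studied in [AP]. Theorem 3 combines proximal steps with Newton steps, with a step size like that of Monteiro and Svaiter [MS]. The lower bound uses the technique of revealing a chain one link at a time; see [NY] and [CDHS].

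## 2. Uniform convergence on Vertgeim's ball

Translate $x^*$ to the origin, divide the norm of $X$ by $R$, and divide that of $Y$ by $R/M$. From now on we may thus take

$$x^*=0,\qquad K=M=R=1.$$

Put

$$p=1+d,\qquad \beta=\frac dp,\qquad \alpha=\frac{1-d}{1+d},\qquad \Psi(t)=\frac{\max(t,0)^p}{p}.$$

Vertgeim's ball is now $B_\beta(0)$. The letters $c$ and $C$ denote positive constants depending only on $d$. Let

$$N(x)=f(0)+\nabla f(0)x-f(x),\qquad N_z(x)=N(z)+\nabla N(z)(x-z).$$

Then (1) reads $x\in S(y+N(x))$, and (2) reads $x_{k+1}\in S(y+N_{x_k}(x_{k+1}))$.

Fix $0<\eta\le\beta$. Let $t_*$ be the unique root in $(0,1]$ of

$$\varphi(t)=\eta+\Psi(t)-t .$$

Set $t_0=0$ and define $t_{k+1}\in(t_k,t_*)$ by

$$\Psi(t_{k+1}-t_k)=\varphi(t_{k+1}). \tag{5}$$

This determines $t_{k+1}$, because $\varphi$ is strictly decreasing on $[0,1]$.

For $v\in C(Q)$ and $h\ge0$, let $[v]_h$ be the pointwise truncation of $v$ to $[-h,h]$. The **truncated Newton method** starts from $x_0=0$ and $w_0=0$. Given $x_k\in S(w_k)$, set $z_0=x_k$, $v_0=w_k$, $\tau_0=t_k$, and for $j\ge0$ let

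$$
\begin{aligned}
&h_j=\varphi(\tau_j)-\Psi(\tau_j-t_k),\qquad \tau_{j+1}=\tau_j+h_j,\\
&v_{j+1}=v_j+\big[\,y+N_{x_k}(z_j)-v_j\,\big]_{h_j},\\
&z_{j+1}\in S(v_{j+1}),\qquad \|z_{j+1}-z_j\|\le\|v_{j+1}-v_j\|.
\end{aligned} \tag{6}
$$

Then put $(x_{k+1},w_{k+1})=\lim_j(z_j,v_j)$. This step evaluates $f$ and $\nabla f$ only at $x_k$. Without truncation, (6) is the usual iteration for solving (2).

For an accuracy $\varepsilon\in(0,\frac12]$ and a margin $\delta\in[0,1)$, write

$$D=\max\{\varepsilon,\sqrt\delta\}.$$

**Theorem 1.** *Let $Y=C(Q)$, assume (A), and let $\eta=(1-\delta)\beta$. For every $y\in B_\eta(0)$ the truncated Newton method is well defined. Every sequence it generates converges to a solution $x$ of (1), and*

$$\|x_k-x\|\le t_*-t_k\longrightarrow0 .$$

*If $d=1$, then $(x_k)$ satisfies (2) and $(t_k)$ is Kantorovich's majorizing sequence. If $d<1$, then $t_*-t_k\le\varepsilon$ as soon as*

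$$k\ge C D^{-\alpha}+\log_p\log_2(1/\varepsilon). \tag{7}$$

*In particular, for $d<1$ and $\delta=0$ the error is at most $Ck^{-(1+d)/(1-d)}$ on all of $B_\beta(0)$.*

By a *method* we mean any procedure, possibly randomized, that knows $y$, $F$, $f(0)$ and $\nabla f(0)$, evaluates $(f,\nabla f)$ at adaptively chosen points of $B_1(0)$, and returns a point of $B_1(0)$.

**Theorem 2.** *Let $0<d<1$. There are $c,\varepsilon_0>0$, depending only on $d$, such that the following holds for $\varepsilon\le\varepsilon_0$ and $\delta\le\frac12$. There are a finite-dimensional space $X=Y$ with the maximum norm, a parameter $y\in B_{(1-\delta)\beta}(0)$, and a finite family of maps $f$ such that:*

*(a) each $f$ satisfies $f(0)=0$, $\nabla f(0)=I$ and (H) with $F=0$, and the equation $f(x)=y$ has exactly one solution in $B_1(0)$;*

*(b) every method using at most $c\,(D^{-\alpha}+\log\log(1/\varepsilon))$ evaluations has, for some $f$ in the family, an error larger than $\varepsilon$ with probability at least $\frac12$.*

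**Theorem 3.** *Let $0<d<1$, let $X$ and $Y$ be arbitrary Banach spaces, and assume (B). There is a deterministic method which, for every $y\in B_{(1-\delta)\beta}(0)$, finds a point within $\varepsilon$ of a solution of (1) using at most*

$$C D^{-\alpha}\log\log(16/D)+\log_p\log_2(1/\varepsilon)$$

*evaluations.*

We now return to (2), started at $x_0=0$. A Newton sequence has *shortest steps* if each $x_{k+1}$ is a solution of (2) nearest to $x_k$, as in Robinson's method [R]. For $\eta>0$, consider the classical recursion

$$s_0=\eta,\qquad \ell_k=s_0+\dots+s_{k-1},\qquad s_k=\frac{\Psi(s_{k-1})}{1-\ell_k^{\,d}}\quad(k\ge1), \tag{8}$$

with $\ell_0=0$. Let $\nu=\nu(d)$ be the supremum of the $\eta$ for which $\ell_k<1$ for all $k$.

**Theorem 4.** *Let $0<d<1$. Then $0<\nu<\beta$, and the following hold.*

*(a) Assume (A), and let $0<\eta\le\nu$ and $\|y\|\le\eta$. At each step, (2) has a solution within $s_k$ of $x_k$. Every sequence chosen in this way, in particular every sequence with shortest steps, converges to a solution $x$ of (1), and $\|x_k-x\|\le\sum_{j\ge k}s_j$. If $\eta<\nu$, this bound is $O(q^{p^k})$ for some $q=q(d,\eta)<1$.*

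*(b) For every $\eta>\nu$ there is a finite-dimensional problem satisfying (H), (A) and (B), with $\|y\|=\eta$, whose Newton sequence with shortest steps is unique and tends to infinity.*

*(c) For every $\eta\le\beta$ close enough to $\beta$ there is a scalar equation $f(x)=\eta$, satisfying (H) with $f'(0)=1$, whose Newton sequence enters a cycle of period two.*

Part (a) is the standard majorant argument, and part (b) shows that its condition is necessary. For $d=\frac12$, computing (8) gives $0.235\le\nu\le0.24$, whereas $\beta=\frac13$.

## 3. Proof of the theorems

We first establish five lemmas. We shall often use the function

$$\chi(t)=\beta+\Psi(t)-t=\int_t^1(1-\tau^d)\,d\tau .$$

Since $d(1-\tau)\le1-\tau^d\le1-\tau$ on $[0,1]$, we have

$$\tfrac d2(1-t)^2\le\chi(t)\le\tfrac12(1-t)^2\qquad(0\le t\le1). \tag{9}$$

**Lemma 1.** *For $x,z\in B_1(0)$,*

$$\|\nabla N(z)\|\le\|z\|^d,\qquad \|N(x)-N_z(x)\|\le\Psi(\|x-z\|).$$

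*If moreover $\|z\|\le t$ and $\|x-z\|\le h$, then $\|N(x)-N(z)\|\le\Psi(t+h)-\Psi(t)$.*

*Proof.* The first bound follows from (3) and $\nabla N(0)=0$. The second is [P, Lemma 1]. The third follows by integrating the first along the segment $[z,x]$. ∎

The next lemma shows that a truncated correction can use an inexact residual without any loss.

**Lemma 2.** *Let $r,\hat r\in C(Q)$ and $h,E\ge0$. If $\|r\|\le h+E$ and $\|r-\hat r\|\le E$, then $\|r-[\hat r]_h\|\le E$.*

*Proof.* We argue pointwise. Where $|\hat r|\le h$, the claim is the second hypothesis. Where $\hat r>h$, we have $-E\le r-\hat r\le r-h\le E$. The case $\hat r<-h$ is symmetric. ∎

For $d<1$, the extremal function $\Psi$ can be perturbed without increasing its Hölder constant.

**Lemma 3.** *Let $d<1$ and $\gamma=1-2^{d-1}$. Let $g$ be a real $C^1$ function with $g(0)=0$ such that, on $B_1(0)$,*

$$\|\nabla g\|\le1,\qquad \|\nabla g(x)-\nabla g(x')\|\le\gamma\|x-x'\|^d .$$

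*Then $\Psi\circ g$ satisfies (3) on $B_1(0)$ with $K=1$.*

*Proof.* Suppose that $g(x)\ge g(x')$. Put $b=\max(g(x'),0)\le1$ and $h=\|x-x'\|\le2$. Then

$$\|\nabla(\Psi\circ g)(x)-\nabla(\Psi\circ g)(x')\|\le(b+h)^d-b^d+\gamma b^dh^d .$$

The function $b^d+h^d-(b+h)^d$ is nondecreasing in each variable. Hence

$$b^d+h^d-(b+h)^d\ge(2-2^d)\min(b,h)^d\ge\gamma b^dh^d .$$

The preceding bound is therefore at most $h^d$. ∎

For the lower bounds, let $X=\mathbb R^2\times(\mathbb R^{2m})^n$ with the maximum norm. Write $x_{il}$ for coordinate $l$ of block $i$, where $0\le i\le n$. Fix $\sigma_0=(1,-1)$. For $i\ge1$, let $\sigma_i$ be a vector of the form $(\xi,-\xi)$ with $\xi\in\{\pm1\}^m$.

Let $A_i(x)$ be the mean over $l$ of $x_{il}$, and let $\Gamma_i(x)$ be the mean over $l$ of $\sigma_{il}x_{il}$. Both are linear functionals of norm one.

**Lemma 4.** *Let $a>0$ and $m\ge2n^2/a^2$. Suppose that*

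$$f_\sigma(x)=H\big(x,\ \sigma_1\psi(\Gamma_0(x)),\dots,\sigma_n\psi(\Gamma_{n-1}(x))\big),$$

*where $H$ and $\psi$ are $C^1$ and $\psi=0$ on $(-\infty,a]$. Suppose also that $H$, $\psi$ and $y$ do not depend on $\sigma$. Then, for every method using at most $n-1$ evaluations, there is a $\sigma$ for which the output $z$ satisfies $\Gamma_n(z)<a$ with probability at least $\frac12$.*

*Proof.* The initial data $f_\sigma(0)$ and $\nabla f_\sigma(0)$ do not depend on $\sigma$. We may assume that the method makes exactly $n-1$ evaluations. Choose $\sigma_1,\dots,\sigma_n$ uniformly and independently.

Let $f^{(k)}$ be obtained from $f_\sigma$ by replacing $\sigma_i\psi(\Gamma_{i-1}(x))$ with $0$ for all $i>k$. It depends only on $\sigma_1,\dots,\sigma_k$. It agrees with $f_\sigma$ near every point where $\Gamma_i<a$ for all $i\ge k$.

Run the method, answering its $k$-th query $z_k$ with $f^{(k)}$, and call the output $z_n$. Then $z_k$ is independent of $\sigma_k,\dots,\sigma_n$. For $i\ge k$, the variable $\Gamma_i(z_k)$ thus has mean zero and variance at most $1/m$.

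By Chebyshev's inequality, with probability at least $1-n^2/(ma^2)\ge\frac12$ we have $\Gamma_i(z_k)<a$ for all $1\le k\le i\le n$. On this event the run coincides with the run on $f_\sigma$. Averaging over $\sigma$ gives the claim. ∎

**Lemma 5.** *Assume (B), and let $\|y\|\le\beta-u^2$ with $u>0$. On $B_1(0)\subset Y$ put*

$$T(w)=y+N(S_0(w)),\qquad r(w)=\|T(w)-w\| .$$

*Then $T$ has a unique fixed point $\bar w$. Suppose that $r(w)\le\rho$, where $0<\rho\le u^2/2$, and put $\kappa=du/2$ and $\lambda=(2\rho^d)^{-1/p}$. Then $\|w-\bar w\|\le\rho/\kappa$, and:*

*(i) if $\lambda\kappa<1$, at most $C(\lambda\kappa)^{-1}\log\log(16/u)$ evaluations lead from $w$ to a point $w'$ with $r(w')\le\rho/2$;*

*(ii) if $\lambda\kappa\ge1$, then $j+1$ evaluations lead from $w$ to a point within $2^{-p^j}$ of $\bar w$.*

*Proof.* By Lemma 1, $\|T(v)\|\le\|v\|+\chi(\|v\|)-u^2$. Together with (9), this gives

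$$r(v)\le u^2/2\ \Longrightarrow\ \|v\|\le1-u. \tag{10}$$

It also shows that $T$ maps $B=B_{1-u/2}(0)$ into itself. On $B$, the map $T$ has Lipschitz constant at most $(1-u/2)^d\le1-\kappa$. The assertions about $\bar w$ follow.

Put $\theta=\lambda/(1+\lambda)$ in case (i) and $\theta=1$ in case (ii), and let $q=\theta(1-\kappa)$. Then $\theta/(1-q)$ equals $\lambda/(1+\lambda\kappa)$ in case (i) and $1/\kappa$ in case (ii). In both cases it is at most $\lambda$.

Let $\hat w\in B$ be the fixed point of the $q$-contraction $v\mapsto(1-\theta)w+\theta T(v)$. Then

$$\|\hat w-w\|\le\frac{\theta\, r(w)}{1-q}\le\lambda r(w)\le(\rho/2)^{1/p}\le u/2 .$$

Moreover $r(\hat w)=\frac{1-\theta}{\theta}\|\hat w-w\|\le r(w)/(1+\lambda\kappa)$. By (10), $B_{u/2}(\hat w)\subset B$.

We approximate $\hat w$ by Newton steps. Let $v_0=w$ and $e_j=\|v_j-\hat w\|$. Define $v_{j+1}$ as the fixed point of

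$$L_j(v)=(1-\theta)w+\theta\big(y+N_{S_0(v_j)}(S_0(v))\big).$$

This costs one evaluation.

Suppose that $e_j\le e_0$, so that $\lambda e_j^d\le\lambda^p\rho^d=\frac12$. The map $L_j$ is a $q$-contraction, and $\|L_j(\hat w)-\hat w\|\le\theta e_j^p$ by Lemma 1. Thus $L_j$ maps the ball of radius $\lambda e_j^p\le e_j/2$ about $\hat w$ into itself. Hence $v_{j+1}$ exists and $e_{j+1}\le\lambda e_j^p$. By induction,

$$\lambda e_j^d\le2^{-p^j},\qquad e_{j+1}\le2^{-p^j}e_0 .$$

In case (ii) we have $\hat w=\bar w$, so (ii) is proved.

In case (i), after $J\le C\log\log(16/u)$ steps we have $e_J\le\kappa e_0/8$. Since $r$ is 2-Lipschitz,

$$r(v_J)\le\Big(\frac1{1+\lambda\kappa}+\frac{\lambda\kappa}4\Big)r(w)\le\Big(1-\frac{\lambda\kappa}4\Big)r(w).$$

Perform this procedure $\lceil3/(\lambda\kappa)\rceil$ times with the same $\lambda$, each time replacing $w$ by $v_J$. As $e^{-3/4}<\frac12$, this proves (i). ∎

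**Proof of Theorem 1.** We show by induction on $k$ that

$$x_k\in S(w_k),\qquad \|x_k\|,\|w_k\|\le t_k,\qquad \|y+N(x_k)-w_k\|\le\varphi(t_k). \tag{11}$$

This holds for $k=0$. Assume it for some $k$. In (6) we have

$$\tau_{j+1}=\eta+\Psi(\tau_j)-\Psi(\tau_j-t_k).$$

The right side is a nondecreasing function of $\tau_j$. It exceeds $\tau_j$ on $[t_k,t_{k+1})$ and fixes $t_{k+1}$. Hence $h_j\ge0$ and $\tau_j\uparrow t_{k+1}$.

Put $r_j=y+N(z_j)-v_j$ and $\hat r_j=y+N_{x_k}(z_j)-v_j$. We claim that

$$\|z_j-x_k\|,\ \|v_j-w_k\|\le\tau_j-t_k,\qquad \|r_j\|\le\varphi(\tau_j).$$

This holds for $j=0$. Assume it for some $j$. Then $\|v_{j+1}-v_j\|\le h_j$ and $\|v_{j+1}\|\le\tau_{j+1}\le1$. So (A) provides $z_{j+1}$, and the first two bounds hold for $j+1$.

Let $E=\Psi(\tau_j-t_k)=\varphi(\tau_j)-h_j$. We have $\|r_j\|\le h_j+E$, and $\|r_j-\hat r_j\|\le E$ by Lemma 1. Lemmas 1 and 2 now give

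$$
\begin{aligned}
\|r_{j+1}\|&\le\|r_j-[\hat r_j]_{h_j}\|+\|N(z_{j+1})-N(z_j)\|\\
&\le\varphi(\tau_j)-h_j+\Psi(\tau_{j+1})-\Psi(\tau_j)=\varphi(\tau_{j+1}).
\end{aligned}
$$

This proves the claim.

Since $\sum h_j=t_{k+1}-t_k$, the sequences $(z_j)$ and $(v_j)$ converge. The graph of $S$ is closed, so (11) holds for $k+1$, and

$$\|x_{k+1}-x_k\|,\ \|w_{k+1}-w_k\|\le t_{k+1}-t_k .$$

By (5), $\varphi(t_k)\to0$, so $t_k\uparrow t_*$. Therefore $(x_k,w_k)$ converges to a pair $(x,w)$ with $x\in S(w)$ and $w=y+N(x)$. Thus $x$ solves (1), and $\|x_k-x\|\le t_*-t_k$.

*The case $d=1$.* Here (5) becomes $\varphi(t_k)+\varphi'(t_k)(t_{k+1}-t_k)=0$, and $h_{j+1}=t_kh_j$. We have $\|\hat r_0\|\le h_0$. If $\|\hat r_j\|\le h_j$, then $\hat r_{j+1}=\nabla N(x_k)(z_{j+1}-z_j)$, which has norm at most $h_{j+1}$. So the truncation is never active, $\hat r_j\to0$, and (2) holds.

*The case $d<1$.* Put $e_k=t_*-t_k$. Since $\chi(t_*)=\beta\delta$, (9) gives $1-t_*\ge\sqrt{2\beta\delta}$. Also $\varphi(t)\ge d\int_t^{t_*}(1-\tau)\,d\tau$ on $[0,t_*]$. Hence (5) yields, with some $c\le1$,

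$$(e_k-e_{k+1})^p\ge c\,e_{k+1}\big(e_{k+1}+\sqrt\delta\big). \tag{12}$$

Let $\varepsilon_1=\max\{\varepsilon,\frac12(c\sqrt\delta)^{1/d}\}$. Cover $(\varepsilon_1,1]$ by the intervals $(h,2h]$ with $h=2^i\varepsilon_1<1$, $i\ge0$. There are at most $C(1+\log(1/D))$ of them. By (12), each contains at most

$$1+Ch^{d/p}\max(h,D)^{-1/p}$$

of the numbers $e_k$. Summing the geometric series over $h\le D$ and over $h>D$, we get $e_k\le\varepsilon_1$ after at most $CD^{-\alpha}$ steps.

If $\varepsilon_1>\varepsilon$, then $q_k=e_k(c\sqrt\delta)^{-1/d}$ is now at most $\frac12$, and (12) gives $q_{k+1}\le q_k^p$. After $j$ more steps the error is at most $2^{-p^j}$. This proves (7). ∎

**Remark.** The inner loop can be made finite. Stop it as soon as $\Psi(\tau_j-t_k)\ge\varphi(\tau_j)/2$, and take $(\tau_j,z_j,v_j)$ as $(t_{k+1},x_{k+1},w_{k+1})$. Then (11) still holds, and (12) holds with $c/2$. So (7) remains true.

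**Proof of Theorem 2.** We build two families $f_\sigma=I-N$ of the form required in Lemma 4. In each, $m$ is chosen last, with $m\ge2n^2/a^2$.

*First family.* With $\gamma<\frac12$ as in Lemma 3, set

$$u=8D,\qquad a=u^{2/p},\qquad \mu=\gamma a^d,\qquad n=n_1=\Big\lfloor\frac{u^{-\alpha}}{8+4/\gamma}\Big\rfloor .$$

Note that $u^{-\alpha}=u/a$. We use this family only when $n_1\ge1$, which implies $u\le\frac1{16}$ and $a\le u/16$.

Let $\psi=0$ on $(-\infty,a]$ and $\psi'(t)=\min\{1,(t-a)/a\}$ for $t\ge a$. Then $\psi(t)\ge t-2a$ and $|\psi'(t)-\psi'(t')|\le(|t-t'|/a)^d$. Define $N(x)_{il}=\Psi(g_{il}(x))$, where $g_{0l}(x)=x_{0l}$ and

$$g_{il}(x)=(1-\mu)x_{il}+\mu\big(A_{i-1}(x)+\sigma_{il}\,\psi(\Gamma_{i-1}(x))\big)\qquad(i\ge1).$$

The partial derivatives of $g_{il}$ are nonnegative. They sum to one, because the entries of $\sigma_{i-1}$ sum to zero. Also $g_{il}(t,\dots,t)=t$. Thus $g_{il}(x)$ lies between the smallest and the largest coordinate of $x$.

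The gradient of $g_{il}$ has norm one and Hölder constant at most $\mu a^{-d}=\gamma$. By Lemma 3, $f_\sigma$ satisfies (H), with $f_\sigma(0)=0$ and $\nabla f_\sigma(0)=I$.

Put $t_+=1-u$, $t_-=1-2u$ and $\eta_\pm=t_\pm-\Psi(t_\pm)$. Let the second coordinate of block $0$ of $y$ be $\eta_-$, and let all other coordinates of $y$ be $\eta_+$. By (9),

$$\|y\|=\beta-\chi(t_+)\le\beta-du^2/2\le(1-\delta)\beta .$$

The map $y+N$ is a contraction of the cube of points with all coordinates in $[t_-,t_+]$. Let $x$ be its fixed point. Since $\|x\|<1$ and $\|\nabla N\|<1$ in the open unit ball, $x$ is the only solution in $B_1(0)$. Its block $0$ is $(t_+,t_-)$, so $\Gamma_0(x)=u/2$.

For $i\ge1$, the equation $x_{il}=\eta_++\Psi(g_{il}(x))$ can be written as

$$x_{il}=A_{i-1}(x)+\sigma_{il}\,\psi(\Gamma_{i-1}(x))+\frac{\chi(g_{il}(x))-\chi(t_+)}{\mu}.$$

By (9), the last numerator lies in $[0,2u^2]$. Multiply by $\sigma_{il}$ and average over $l$. Since $u^2/\mu=a/\gamma$, we obtain

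$$\Gamma_i(x)\ge\Gamma_{i-1}(x)-2a-a/\gamma .$$

By the choice of $n$, it follows that $\Gamma_n(x)\ge u/4$. Any $z$ with $\Gamma_n(z)<a$ therefore satisfies $\|z-x\|>u/8\ge\varepsilon$. By Lemma 4, every method with at most $n_1-1$ evaluations fails on some member of the family with probability at least $\frac12$.

*Second family.* Let $N$ vanish on block $0$, and put

$$N(x)_{il}=\sigma_{il}\Psi(\Gamma_{i-1}(x)-a)\qquad(i\ge1).$$

Then (H) holds, with $f_\sigma(0)=0$ and $\nabla f_\sigma(0)=I$. Let $y$ equal $(\beta/2,-\beta/2)$ on block $0$ and vanish elsewhere. The system is triangular. Its unique solution $x$ lies in $B_1(0)$ and satisfies

$$\Gamma_0(x)=\beta/2,\qquad \Gamma_i(x)=\Psi(\Gamma_{i-1}(x)-a).$$

As $a\to0$, $\Gamma_n(x)$ tends to $p^{1/d}(p^{-1/d}\beta/2)^{p^n}$. This is at least $(\beta/6)^{p^n}$, because $1\le p^{1/d}\le3$.

Let $n=n_2$ be the largest integer with $(\beta/6)^{p^n}\ge3\varepsilon$. Choose $a<\varepsilon$ so small that $\Gamma_n(x)\ge2\varepsilon$. By Lemma 4, methods with at most $n_2-1$ evaluations fail in the same sense.

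For small $\varepsilon_0$ we have $n_2-1\ge\max\{2,\frac12\log\log(1/\varepsilon)\}$. Hence

$$\max(n_1,n_2)-1\ge c\big(D^{-\alpha}+\log\log(1/\varepsilon)\big),$$

and it suffices to take the family with the larger $n$. ∎

**Proof of Theorem 3.** Let $u_i^2=\beta(5/6)^i$, and let $y_i$ be the radial projection of $y$ onto the ball of radius $\beta-u_i^2$. Then $y_0=0$, $y_i\to y$, and $\|y_{i+1}-y_i\|\le u_i^2/6$. Denote by $r_i$ and $\bar w_i$ the residual and the fixed point of Lemma 5 for $y_i$.

We compute points $w_i$ with $r_i(w_i)\le u_i^2/2$, starting from $w_0=0$. For $u=u_i$ and $\rho=u_i^2/2$ we have

$$(\lambda\kappa)^p=2^{d-1}(d/2)^pu_i^{1-d}<1 .$$

So Lemma 5(i) gives $w_{i+1}$ with $r_i(w_{i+1})\le u_i^2/4$, using at most $Cu_i^{-\alpha}\log\log(16/u_i)$ evaluations. As required,

$$r_{i+1}(w_{i+1})\le u_i^2/4+u_i^2/6=u_{i+1}^2/2 .$$

We also have $r_{i+1}(\bar w_i)\le u_{i+1}^2/2$. Lemma 5 therefore gives

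$$\|w_i-\bar w_i\|\le u_i/d,\qquad \|\bar w_i-\bar w_{i+1}\|\le u_{i+1}/d .$$

Thus $\bar w_i$ converges to a point $\bar w$ with $\bar w=y+N(S_0(\bar w))$. The point $x=S_0(\bar w)$ solves (1), and $\|S_0(w_i)-x\|\le Cu_i$.

If $\sqrt\delta\le\varepsilon$, stop at the first $i$ with $Cu_i\le\varepsilon$. Summing the geometric series bounds the cost by $CD^{-\alpha}\log\log(16/D)$.

Otherwise, stop at the first $i$ with $u_i^2\le\beta\delta$. The cost so far obeys the same bound, and now $y_i=y$ and $u_i\ge cD$. Keep $u=u_i$, and halve $\rho$ by Lemma 5(i) until $\lambda\kappa\ge1$. Each halving multiplies $\lambda$ by $2^{d/p}$, so these costs also sum to at most $CD^{-\alpha}\log\log(16/D)$.

By Lemma 5(ii), at most $\log_p\log_2(1/\varepsilon)+2$ further evaluations give a point within $\varepsilon$ of $\bar w$. Its image under $S_0$ is within $\varepsilon$ of $x$. ∎

**Proof of Theorem 4.** As long as they are defined, $s_k$ and $\ell_k$ are continuous and nondecreasing in $\eta$. For small $\eta$, induction gives $s_k\le2^{-k}\eta$, so $\nu>0$.

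The condition $\ell_k<1$ also holds for all $k$ at $\eta=\nu$. Otherwise, at the first index where it fails, we would have $\ell_k\to1$ and $s_k\to\infty$ as $\eta\uparrow\nu$. This contradicts $\ell_{k+1}<1$.

For $\eta<\nu$, induction gives $s_k(\eta)\le(\eta/\nu)s_k(\nu)$. Hence $\ell_k\le\eta/\nu$ and $s_k\le s_{k-1}^p/(1-(\eta/\nu)^d)$. Since $s_k\to0$, this gives the rate stated in (a).

*(a)* Suppose that

$$x_k\in S(w_k),\qquad \|x_k\|,\|w_k\|\le\ell_k,\qquad \|y+N(x_k)-w_k\|\le(1-\ell_k^d)s_k .$$

This holds for $k=0$ with $w_0=0$. Run the last two lines of (6) without truncation. The $j$-th increments of $v_j$ and $z_j$ have norm at most $\ell_k^{dj}(1-\ell_k^d)s_k$. The points thus stay in the unit balls, where (A) applies, and $z_j$ converges to a solution of (2) within $s_k$ of $x_k$.

For any such solution $x_{k+1}$, put $w_{k+1}=y+N_{x_k}(x_{k+1})$. Then $\|w_{k+1}-w_k\|\le s_k$. By Lemma 1, the new residual is at most $\Psi(s_k)=(1-\ell_{k+1}^d)s_{k+1}$. The induction continues, and we pass to the limit as in Theorem 1.

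*(b)* Take $\eta'\in(\nu,\eta)$. Follow (8) from $s_0=\eta'$ up to the first $k\ge1$ with $(1-\ell_k^d)s_{k-1}\le\Psi(s_{k-1})$. Such a $k$ exists because $\eta'>\nu$. From that index on, keep all steps equal to $s_{k-1}$. The resulting steps are nonincreasing, have infinite sum, and satisfy $(1-\ell_k^d)s_k\le\Psi(s_{k-1})$ for all $k\ge1$.

Multiply these steps by a strictly decreasing sequence of factors in $(1,\eta/\eta')$. We keep the names $s_k$ and $\ell_k$ for the new steps and their partial sums. They satisfy

$$\eta>s_0>s_1>\cdots,\qquad \ell_k\to\infty,\qquad (1-\ell_k^d)s_k<\Psi(s_{k-1})\quad(k\ge1). \tag{13}$$

For each of the finitely many $k\ge1$ with $\ell_k<1$, prescribe $\phi_k'(0)=0$ and

$$\phi_k'(t)=\ell_k^d-s_{k-1}^d+(t-\ell_{k-1})^d\qquad(\ell_{k-1}\le t\le\ell_k).$$

These values lie in $[0,t^d]$, since $t^d-(t-\ell_{k-1})^d$ is nonincreasing. So the prescribed function is $d$-Hölder with constant one. By McShane's theorem [M], it extends to $\mathbb R$ with the same constant. Let $\phi_k$ be its primitive vanishing at $0$.

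Let $\Phi:\mathbb R\to Y=\mathbb R^m$ have as components $\Psi$ and these $\phi_k$, where $Y$ carries the maximum norm. Let $X=\mathbb R^2$ with the norm $\|(\xi,\zeta)\|=|\xi|+|\zeta|$. Fix $y$ of norm $\eta$, and define

$$w_0=0,\qquad w_{k+1}=y+\Phi(\ell_k)+\Phi'(\ell_k)s_k,$$

$$f(\xi,\zeta)=-\Phi(\xi+\zeta),\qquad S(w)=\{(\ell_j,\|w-w_j\|):j\ge0\},\qquad F=S^{-1}.$$

Since $f(0)=0$ and $\nabla f(0)=0$, this agrees with our earlier definition of $S$. The graph of $S$ is a locally finite union of graphs of 1-Lipschitz maps, the first of which passes through the origin. So (H), (A) and (B) hold.

Suppose that $x_k=(\ell_k,0)$. The solutions of (2) are the points $(\ell_j,\zeta)$ with

$$\zeta=\|y+\Phi(\ell_k)+\Phi'(\ell_k)(\ell_j+\zeta-\ell_k)-w_j\| .$$

One of them is $(\ell_{k+1},0)$, at distance $s_k$ from $x_k$. Every other solution with $j\ne k$ is farther away, since the steps decrease strictly. For $j=k$ there are three cases.

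- If $k=0$, then $\zeta=\eta>s_0$.
- If $k\ge1$ and $\ell_k<1$, the component $\phi_k$ gives $\zeta\ge\Psi(s_{k-1})+\ell_k^d\zeta$. By (13), $\zeta>s_k$.
- If $\ell_k\ge1$, the component $\Psi$, which is strictly convex on $[0,\infty)$, gives $\zeta>\ell_k^d\zeta$. This is impossible.

The unique shortest step therefore leads to $(\ell_{k+1},0)$, and $\|x_k\|=\ell_k\to\infty$.

*(c)* Let $0=\tau_0<\tau_1<\cdots$ be the Newton iterates for $t-\Psi(t)=\eta$. Fix $k\ge1$ and put $s=\tau_k-\tau_{k-1}$. For $0\le b\le\gamma s^p/4$, let $\omega$ be the symmetric tent function supported on $[\tau_{k-1},\tau_k]$ with integral $b$. Then $0\le\omega\le1$, and the Hölder constant of $\omega$ is at most $4b/s^p\le\gamma$. By Lemma 3, the function

$$f(t)=t-\Psi\Big(t-\int_0^t\omega\Big)$$

satisfies (H), and $f'(0)=1$. The Newton sequence for $f(t)=\eta$ begins with $\tau_0,\dots,\tau_k$. Its next term is $\tau_{k-1}$ exactly when

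$$b-\varphi(\tau_k-b)-s\big(1-(\tau_k-b)^d\big)=0. \tag{14}$$

The left side is negative at $b=0$.

When $\eta=\beta$, the point $1$ is a double root of $\varphi$. Hence $s\to0$ and $(1-\tau_k)/s\to1$ as $k\to\infty$. At $b=\gamma s^p/4$, the left side of (14) is then $\gamma s^p/4-O(s^2)$. Since $p<2$, this is positive for large $k$.

Fix such a $k$. By continuity, positivity persists for all $\eta\le\beta$ close to $\beta$. For each of these $\eta$, (14) has a root $b$, which gives the cycle. Comparing with (a), we conclude that $\nu<\beta$. ∎

## References

[AEHM] I. K. Argyros, J. A. Ezquerro, M. A. Hernández-Verón & Á. A. Magreñán, *Convergence of Newton's method under Vertgeim conditions: new extensions using restricted convergence domains*, Proceedings of CMMSE 2016.

[AELZ] J. Appell, E. De Pascale, J. V. Lysenko & P. P. Zabrejko, *New results on Newton–Kantorovich approximations with applications to nonlinear integral equations*, Numer. Funct. Anal. Optim. **18** (1997), 1–17.

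[AP] N. Aronszajn & P. Panitchpakdi, *Extension of uniformly continuous transformations and hyperconvex metric spaces*, Pacific J. Math. **6** (1956), 405–439.

[CD] F. Cianciaruso & E. De Pascale, *Newton–Kantorovich approximations when the derivative is Hölderian: old and new results*, Numer. Funct. Anal. Optim. **24** (2003), 713–723.

[CDHS] Y. Carmon, J. C. Duchi, O. Hinder & A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. **184** (2020), 71–120.

[CDPRV] R. Cibulka, A. L. Dontchev, J. Preininger, T. Roubal & V. Veliov, *Kantorovich-type theorems for generalized equations*, J. Convex Anal. **25** (2018), 459–486.

[D] A. L. Dontchev, *Uniform convergence of the Newton method for Aubin continuous maps*, Serdica Math. J. **22** (1996), 385–398.

[DH] A. L. Dontchev & W. W. Hager, *An inverse mapping theorem for set-valued maps*, Proc. Amer. Math. Soc. **121** (1994), 481–489.

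[DZ] E. De Pascale & P. P. Zabreiko, *Convergence of the Newton–Kantorovich method under Vertgeim conditions: a new improvement*, Z. Anal. Anwend. **17** (1998), 271–280.

[G] L. M. Graves, *Some mapping theorems*, Duke Math. J. **17** (1950), 111–114.

[KA] L. V. Kantorovich & G. P. Akilov, *Functional Analysis*, 2nd ed., Pergamon Press, 1982.

[LW] C.-P. Lee & S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470 (2026).

[M] E. J. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc. **40** (1934), 837–842.

[MS] R. D. C. Monteiro & B. F. Svaiter, *Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems*, SIAM J. Optim. **22** (2012), 914–935.

[NY] A. S. Nemirovsky & D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

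[P] A. Pietrus, *Does Newton's method for set-valued maps converges uniformly in mild differentiability context?*, Rev. Colombiana Mat. **34** (2000), 49–56.

[R] S. M. Robinson, *Extension of Newton's method to nonlinear functions with values in a cone*, Numer. Math. **19** (1972), 341–347.

[V] B. A. Vertgeim, *On conditions for the applicability of Newton's method* (in Russian), Dokl. Akad. Nauk SSSR **110** (1956), 719–722.
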